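\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wd}{W_{\mathrm d}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Isothermal phase transition in the Jarzynski estimator\\ for short-range spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Jarzynski estimator of a free energy difference has been predicted to pass from a biased to an unbiased regime as an isothermal process is slowed down. We prove this for lattice spins in dimension $d\ge2$ with bounded finite-range interactions, heat-bath dynamics and protocols with two bounded derivatives. Consider $M=e^{\gamma N}$ work measurements on $N\to\infty$ spins. The estimator is unbiased once the duration $\tau$ exceeds a value independent of $N$, whatever phase transitions are crossed. If the end states are macroscopically distinct, its bias is extensive for small $\gamma(1+\tau)$. For an Ising ferromagnet driven slowly and away from its transition line, the transition is that of the Gaussian random energy model. A linear field sweep across the first-order line in two dimensions behaves differently, at every subcritical temperature. As $\gamma\to0$, the Jarzynski estimator requires $\tau=\exp[(1+o(1))w^2/(12\gamma)]$, where $w$ is the surface free energy of the Wulff droplet of unit area. Bennett's two-sided estimator is consistent already for $\tau=\exp[O(\log^2(1/\gamma))]$. Between these two times the Jarzynski bias is extensive, but it is a vanishing fraction of the dissipated work.
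\end{abstract}

\maketitle

\section{Introduction}

Thermodynamics measures a free energy difference by the work done in a reversible isothermal process. An experiment of finite duration also dissipates work, in an amount proportional to the size of the system. The Jarzynski equality \cite{J97} removes this excess by an exponential average over repetitions. An experimenter therefore has two resources, the duration $\tau$ of each run and the number $M$ of runs. We ask how one can be exchanged for the other in a system of $N$ interacting degrees of freedom.

For a given work distribution, the role of $M$ is well understood. The exponential average converges when $\log M$ exceeds the work dissipated in the reverse process, provided that this work is concentrated \cite{Gore,J06,CD}. A general characterization is given in \cite{BS}. Bennett's estimator \cite{Bennett}, which also uses reverse runs, is governed by the overlap of the forward and reverse distributions \cite{HT,Kim,Mic}. Palassini and Ritort \cite{PR} identified the onset of the Jarzynski bias with the freezing transition of the random energy model (REM) \cite{Derrida}. Su\'arez, Silbey and Oppenheim \cite{SSO} established this correspondence for a sudden and an adiabatic process in gases, and related it to the emergence of an arrow of time. They closed by predicting that isothermal processes show a transition in the driving speed.

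To settle this prediction one must derive the work distribution from the dynamics, uniformly in $N$ and far into its tail. Slow-driving expansions \cite{Speck,Sivak} assume that $\tau$ exceeds all relaxation times, and these can diverge with $N$. Recent complexity bounds involve a transport cost of the path of equilibrium states \cite{GTC}, or assume exact equilibrium samples \cite{Guo}. They do not determine the threshold in a large system that falls out of equilibrium.

We prove the prediction for all bounded finite-range spin systems with heat-bath dynamics and twice differentiable protocols, including disordered ones. We then locate the transition in the Ising ferromagnet. For slow driving within a single phase it is the Gaussian REM transition. There the forward and reverse samples start to overlap at a duration only four times shorter than the Jarzynski estimator needs.

The main result concerns a sweep across the first-order line in two dimensions. The Jarzynski estimator then needs runs long enough for the stable phase to nucleate. Bennett's estimator needs only runs long enough for a droplet to \emph{shrink}. In terms of $N/\log M$, the first duration is exponential and the second at most quasi-polynomial.

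That the hysteresis of this model decays as $1/\log\tau$ was predicted by Thomas and Dhar \cite{TD}. We deduce this law, with its constant, from the metastability theorem of Schonmann and Shlosman \cite{SS}. The result on Bennett's estimator combines a new comparison argument with the mixing theorem of Lubetzky, Martinelli, Sly and Toninelli \cite{LMST}.

Section II defines the model and Section III gives convergence criteria for the two estimators. Section IV states the results in three cases, and Section V discusses their meaning and limits. The longer proofs are in the appendices.

\section{The Jarzynski equality for driven spins}

Energies are measured in units of $k_BT$. Spins $\sigma_x=\pm1$ occupy the $N=L^d$ sites of a periodic lattice, with $d\ge2$. The Hamiltonian is
\begin{equation}\label{H}
H(\sigma;s)=\sum_x u_x(\sigma;s),\qquad
|u_x|,\ |\partial_su_x|,\ |\partial_s^2u_x|\le K,\qquad 0\le s\le1,
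\end{equation}
where $u_x$ depends on the spins within distance $R$ of $x$. Its Gibbs measure is $\pi_s$, its free energy is $F(s)$, and $\Delta F=F(1)-F(0)$. The cube of radius $n$ centered at $x$ is $\Lambda_n(x)$. Positive constants $c,C$ may change from line to line. They do not depend on $N$, nor on $\tau$ unless this is stated.

Each site has a Poisson clock of rate one, and each ring carries an independent uniform variable. The spin is set to $+1$ if this variable is below the current conditional Gibbs probability of $+1$, and to $-1$ otherwise. We call the rings and their variables \emph{marks}. In the Ising ferromagnet, with the marks fixed, the trajectory is increasing in the initial state, the boundary spins and the field. We refer to this as \emph{monotonicity}.

The forward process starts from $\pi_0$ and has $s=t/\tau$. Its work and dissipated work are
\begin{equation}
W=\int_0^1\partial_sH(\sigma(s\tau);s)\,ds,\qquad \Wd=W-\Delta F,
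\end{equation}
so that $|\Wd|\le2KN$. The reverse process starts from $\pi_1$, has $s=1-t/\tau$, and dissipates $\Wd^R=W^R+\Delta F$. Let $P_F$ be the law of forward trajectories, and $P_R$ the law of reverse trajectories read backwards. On a given path $\Wd^R=-\Wd$, and \cite{Crooks}
\begin{equation}\label{crooks}
dP_R/dP_F=e^{-\Wd}.
\end{equation}
Integration gives the Jarzynski equality $\E_Fe^{-W}=e^{-\Delta F}$.

\begin{lemma}\label{conc}
Fix $\tau,\delta>0$. For a process started from a configuration $\sigma$, the probability that $|W-\E_\sigma W|>\delta N$ is exponentially small in $N$, uniformly in $\sigma$. Suppose also that the interaction is translation invariant and has a unique infinite-volume Gibbs state at $s=0$. Then under $P_F$ the ratio $\Wd/N$ converges to a constant, with exponentially small probabilities of deviation.
\end{lemma}

\begin{proof}
The contribution of $u_x$ to $W$ is determined by the initial spins and the marks within distance $r$, unless a time-ordered chain of rings at interacting sites covers that distance. This is a local event, and its probability is at most $Ce^{-cr}$ for $r\ge C\tau$. So $W$ equals a sum of bounded local functions, up to $C$ times a sum of local indicators of arbitrarily small mean. Both sums split into a bounded number of sums of independent terms, and Hoeffding's inequality proves the first claim.

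The same approximation shows that $\E_\sigma W/N$ is uniformly close to the spatial average of a local function of $\sigma$. Such averages concentrate exponentially when the Gibbs state is unique \cite{Georgii}.
\end{proof}

\section{Estimation from one-sided and two-sided work measurements}

The Jarzynski estimator from $M$ independent forward runs, and its bias, are
\begin{equation}
\Delta F_M=-\log\frac1M\sum_{m=1}^Me^{-W_m},\qquad B_M=\E[\Delta F_M]-\Delta F .
\end{equation}
The bias is nonnegative and nonincreasing in $M$, with $B_1=\E_F\Wd$ \cite{ZW}. As in \cite{SSO}, the \emph{scaling limit} is $N\to\infty$ with $\log M/N\to\gamma>0$, here at fixed $\tau$. In this limit we call the estimator \emph{unbiased} if $\E|\Delta F_M-\Delta F|\to0$. This refers to the total free energy, not the free energy per spin. We call it \emph{extensively biased} if $\liminf B_M/N>0$.

Put $Z_M=e^{-(\Delta F_M-\Delta F)}$. The truncation argument of \cite{CD} gives, for all $a$ and all $v>0$,
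\begin{align}
\E|Z_M-1|&\le(e^a/M)^{1/2}+2P_R(\Wd^R>a),\label{up}\\
P(Z_M>v)&\le Me^{-a}+v^{-1}P_R(\Wd^R\le a).\label{down}
\end{align}
Indeed, by (\ref{crooks}) the variable $e^{-\Wd}\mathbf 1_{\{\Wd\ge-a\}}$ has mean $P_R(\Wd^R\le a)$ and second moment at most $e^a$, while $P_F(\Wd<-a)\le e^{-a}$.

Suppose the second part of Lemma \ref{conc} applies in both directions, and write
\begin{equation}
d_F(\tau)=\lim_{N\to\infty}\E_F\Wd/N,\qquad
\gamma_J(\tau)=\lim_{N\to\infty}\E_R\Wd^R/N .
\end{equation}
Take $a/N$ between $\gamma$ and $\gamma_J$ in (\ref{up}) and (\ref{down}), and recall that $|\log Z_M|\le2KN$. It follows that the estimator is unbiased for $\gamma>\gamma_J(\tau)$ and extensively biased for $\gamma<\gamma_J(\tau)$.

For $0<z\le1$, Jensen's inequality and the subadditivity of $y\mapsto y^z$ give
\begin{equation}\label{frac}
B_M\ge-z^{-1}\left[(1-z)\log M+\log\E_Fe^{-z\Wd}\right].
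\end{equation}
The value $z=1/2$ defines the \emph{overlap exponent} $\theta=\theta(N,\tau)$:
\begin{equation}
e^{-N\theta}=\E_Fe^{-\Wd/2}=\E_Re^{-\Wd^R/2}=\int\sqrt{dP_F\,dP_R}.
\end{equation}
If $\gamma<\liminf\theta$, Markov's inequality shows that with high probability an extensive gap separates all measured values of $W$ from all those of $-W^R$.

Bennett's estimator uses $M$ runs in each direction. With $f(y)=1/(1+e^y)$, it is the solution $\Delta F_M^B$ of
\begin{equation}\label{bar}
\frac1M\sum_mf(W_m-\Delta F_M^B)=\frac1M\sum_mf(W_m^R+\Delta F_M^B).
\end{equation}

\begin{lemma}\label{ben}
If $Me^{-2N\theta}\to\infty$, then Bennett's estimator is consistent: $\Delta F_M^B-\Delta F\to0$ in probability.
\end{lemma}

\begin{proof}
Evaluate both sides of (\ref{bar}) at $\Delta F+\delta$, with $|\delta|\le1$. The left side increases in $\delta$ and the right side decreases. By (\ref{crooks}) their means have ratio $e^\delta$. Both means are at least $c\,\E_Ff(\Wd)$, and $2\E_Ff(\Wd)\ge e^{-2N\theta}$ by the Cauchy--Schwarz inequality. Since $0\le f\le1$, both relative variances tend to zero. So for each $\delta>0$ the root lies within $\delta$ of $\Delta F$ with probability tending to one.
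\end{proof}

\section{Phase transition as a function of the driving speed}

\subsection{General short-range systems}

We call the end states \emph{macroscopically distinct} if there are a sum $A=\sum_xA_x$ of observables of uniformly bounded size and range, and constants $a_0<a_1$, such that $\pi_0(A\ge a_0N)$ and $\pi_1(A\le a_1N)$ are exponentially small in $N$. This holds when the two ends have unique and different translation-invariant Gibbs states.

\begin{theorem}\label{T1}
Consider systems satisfying (\ref{H}), in the scaling limit.

(a) If the end states are macroscopically distinct, then $\theta\ge c/(1+\tau)$ for all $\tau$ and all $N\ge N_0$. The Jarzynski estimator is extensively biased when $\gamma<c/(1+\tau)$.

(b) With no assumption on the equilibrium states, the estimator is unbiased when $\tau\ge2$ and
\[
\gamma>C(\log\tau)^{-1/(2d-2)},\qquad C=C(d,R,K).
\]

(c) For $d=2$ the exponent in (b) is optimal. For every large $\tau$ there is an Ising protocol, depending on $\tau$ but with $R$ and $K$ fixed, for which $\gamma_J\ge c(\log\tau)^{-1/2}$.
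\end{theorem}

Parts (a) and (b), proved in Appendix \ref{A}, give the two regimes predicted in \cite{SSO} for every small $\gamma$. The duration in (b) does not grow with $N$, even when the equilibration time does. Part (c) is proved in Appendix \ref{C}.

\subsection{Ising ferromagnet driven within a single phase}

Let $u_x=-h\sigma_x-\frac J2\sum_{y\sim x}\sigma_x\sigma_y$, where the sum is over nearest neighbors and $J\ge0$. Let $J_c$ be the critical coupling. For a protocol $(J(s),h(s))$ define the Green--Kubo integral \cite{Sivak}
\begin{equation}
\mathcal A=\int_0^1ds\int_0^\infty dt\sum_{x\in\mathbb Z^d}
\operatorname{Cov}_s\!\left[\partial_su_0(\sigma(0);s),\,\partial_su_x(\sigma(t);s)\right].
\end{equation}
The covariance refers to the stationary infinite-volume dynamics at fixed $s$.

\begin{theorem}\label{T2}
Let the protocol be a fixed $C^2$ curve with distinct endpoints that avoids the line $\{J\ge J_c,\ h=0\}$. Then $0<\mathcal A<\infty$. As $N,\tau\to\infty$ in any manner,
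\[
\E_F\Wd\sim\E_R\Wd^R\sim N\mathcal A/\tau,\qquad\theta\sim\mathcal A/(4\tau).
\]
If also $M\to\infty$ and $\tau\log M/(N\mathcal A)\to x\in(0,\infty)$, then
\begin{equation}\label{rem}
\frac{B_M}{B_1}\longrightarrow
\begin{cases}(1-\sqrt x)^2,&x<1,\\ 0,&x\ge1.\end{cases}
\end{equation}
For $x>1$, $\Delta F_M-\Delta F\to0$ in probability.
\end{theorem}

The critical duration is thus $N\mathcal A/\log M$. The curve (\ref{rem}) is the one found in \cite{PR,SSO} under the assumption of Gaussian work. A central limit theorem would not justify that assumption, because the estimator probes a diverging number of standard deviations. The proof is in Appendix \ref{B}.

\subsection{Field sweep across the first-order line}

Now take $d=2$, fix $J>J_c$, and increase the field linearly from $h_0<0$ to $h_1>0$. Let $w$ be the minimum of the integrated surface tension, in units of $k_BT$, over closed curves enclosing unit area.

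\begin{theorem}\label{T3}
For this sweep there are $c,\tau_0>0$ such that the following hold, with $\varepsilon(\tau)=\exp(-c\sqrt{\log\tau})$.

(a) As $\tau\to\infty$,
\[
\gamma_J(\tau)\sim d_F(\tau)\sim\frac{w^2}{12\log\tau}.
\]

(b) For $\tau\ge\tau_0$ and $L\ge L_0(\tau)$,
\[
\frac{c}{\tau^{1/3}(\log\tau)^2}\le\theta\le\varepsilon(\tau).
\]

(c) In the scaling limit with $\tau\ge\tau_0$ and $\gamma\ge3\varepsilon(\tau)$, Bennett's estimator is consistent, and the Jarzynski bias satisfies $\limsup B_M/N\le5\varepsilon(\tau)$.
\end{theorem}

Parts (a) and (b) are proved in Appendices \ref{C} and \ref{D}. The first claim of (c) follows from (b) and Lemma \ref{ben}. For the second, the Cauchy--Schwarz inequality gives
\[
e^{-\varepsilon N}\le\E_Fe^{-\Wd/2}\le e^{-3\varepsilon N/2}+P_F(\Wd\le3\varepsilon N)^{1/2}.
\]
The last probability is therefore at least $\frac14e^{-2\varepsilon N}$ for large $N$. With probability tending to one, the fraction of such runs in the sample is at least half of this value. Then $Z_M\ge\frac18e^{-5\varepsilon N}$, and $|\log Z_M|\le2KN$ completes the proof of (c).

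At fixed small $\gamma$, the Jarzynski estimator thus becomes unbiased at $\log\tau=(1+o(1))w^2/(12\gamma)$. Bounded values of $\tau$ are covered by Theorem \ref{T1}(a). Bennett's estimator is consistent as soon as $\log\tau\ge C\log^2(1/\gamma)$.

The curve (\ref{rem}) also disappears. Set $\gamma=x\gamma_J(\tau)$ with $0<x<1$. The bias is extensive for every $\tau$, and yet
\begin{equation}
\lim_{\tau\to\infty}\ \limsup_{N\to\infty}\ B_M/B_1=0 .
\end{equation}

\section{Discussion and conclusions}

The arrow of time in a driven system has two natural measures \cite{FC}. One is the mean dissipated work, which is the relative entropy of $P_F$ with respect to $P_R$. The other is the least probability of error in guessing the direction of a single run, which lies between $\frac14e^{-2N\theta}$ and $\frac12e^{-N\theta}$. For slow driving within a single Ising phase, the dissipation and $N\theta$ differ by a factor of four. Across the first-order line their ratio diverges. A typical run overshoots the transition and dissipates work of order $N/\log\tau$, but nearly reversible runs have probability far greater than $e^{-N/\log\tau}$.

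Such runs suffice for Bennett's estimator, and they remove almost all of the Jarzynski bias. To remove the rest one must sample the time reverses of typical reverse runs, in which the magnetization changes sign well \emph{before} the field does. A Jarzynski estimate can therefore appear to level off as $M$ grows while its error is still proportional to $N$.

Theorem \ref{T3} is restricted to two dimensions and takes $N\to\infty$ first. Its two bounds on $\theta$ do not match. The main costs in the upper bound are $1/\ell$ and $T/\tau$, up to logarithms, where $T$ is the mixing time of a square of side $\ell$ with minus boundary. The Lifshitz law $T\approx\ell^2$ would balance these at $\tau^{-1/3}$. We therefore expect the lower bound to have the correct exponent, but we have not proved this.

\appendix

\section{Bounds for general short-range systems}\label{A}

We write $D(\cdot\|\cdot)$ for relative entropy, and use the entropy inequality $\E_Qg\le D(Q\|P)+\log\E_Pe^g$.

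\subsection{A speed limit}

Define a path measure by $dQ=e^{N\theta}e^{-\Wd/2}dP_F$, and let $Q_t$ be its marginal at time $t$. By (\ref{crooks}),
\begin{equation}\label{sum}
D(Q\|P_F)+D(Q\|P_R)=2N\theta .
\end{equation}
For an observable $A$, let $\nabla_yA$ be its change when spin $y$ flips, and let $c_y\le1$ be the flip rate. Put $\Delta A=A(\sigma(t_2))-A(\sigma(t_1))$ and
\[
Y_\pm=\exp\Big[\lambda\Delta A-\int_{t_1}^{t_2}\sum_yc_y\big(e^{\pm\lambda\nabla_yA}-1\big)dt\Big].
\]
These are exponential martingales of the forward and reverse processes, so $\E_FY_+=\E_RY_-=1$. Pairing them in this way follows Lyons and Zheng \cite{LZ}. The Cauchy--Schwarz inequality gives $\E_Q\sqrt{Y_+Y_-}\le e^{N\theta}$. Apply Jensen's inequality and the bound $\cosh v-1\le v^2$ for $|v|\le1$. If $\lambda\max_y\|\nabla_yA\|_\infty\le1$, we obtain
\begin{equation}\label{speed}
\lambda\,\E_Q\Delta A\le N\theta+\lambda^2\int_{t_1}^{t_2}\sum_y\E_Q(\nabla_yA)^2\,dt .
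\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}(a)]
We may assume that $\theta$ is below a small constant. Take the observable $A$ that distinguishes the end states. By (\ref{sum}) and the entropy inequality, the events $A(\sigma(0))\ge a_0N$ and $A(\sigma(\tau))\le a_1N$ have $Q$-probability at most $C(\theta+1/N)$. Hence $\E_Q\Delta A\ge cN$ over $[0,\tau]$, and (\ref{speed}) gives $c\lambda\le\theta+C\lambda^2\tau$. Choosing $\lambda$ to be a small multiple of $1/(1+\tau)$ bounds $\theta$ from below. Finally, (\ref{frac}) with $z=1/2$ gives $B_M\ge2N\theta-\log M$.
\end{proof}

\subsection{Local equilibrium}

The dynamics in $\Lambda_n(x)$, at fixed $s$ and with any boundary condition, has spectral gap at least $\exp(-Cn^{d-1})$. This is the canonical-path bound \cite{Mart}. For large $\tau$ set
\begin{equation}\label{n}
n=\lfloor(c\log\tau)^{1/(d-1)}\rfloor,
\end{equation}
with $c$ so small that this gap is at least $\tau^{-1/4}$. Let $\nu_t$ be the law of the process, started from an arbitrary initial law. Let $\Pi_x$ resample the spins of $\Lambda_n(x)$ from their conditional Gibbs law at the current value of $s$. We claim that
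\begin{equation}\label{loc}
\frac1{N\tau}\int_0^\tau\sum_x\|\nu_t-\nu_t\Pi_x\|_1\,dt\le\tau^{-1/4}.
\end{equation}

The proof uses the entropy production method \cite{Holley,GPV}. Write $\pi=\pi_{t/\tau}$ and $g^2=d\nu_t/d\pi$, and let $\Var_V$ be the variance given the spins outside $V$. Then
\[
\frac d{dt}D(\nu_t\|\pi)\le-4\sum_y\pi(\Var_yg)+\frac{2KN}\tau .
\]
The initial relative entropy is at most $CN$, so $\int_0^\tau\sum_y\pi(\Var_yg)\,dt\le CN$. By the Cauchy--Schwarz inequality and the gap bound,
\[
\|\nu_t-\nu_t\Pi_x\|_1^2\le8\pi(\Var_{\Lambda_n(x)}g)\le8\tau^{1/4}\sum_{y\in\Lambda_n(x)}\pi(\Var_yg).
\]
The average of the right side over $x$ and $t$ is at most $Cn^d\tau^{-3/4}\le\tau^{-1/2}$. This proves (\ref{loc}).

\begin{proof}[Proof of Theorem \ref{T1}(b)]
Since $|\Wd|\le2KN$, we may assume that $\tau$ is large. Let $F_x^\xi(s)$ be the free energy of $\Lambda_n(x)$ with boundary condition $\xi$, including the terms $u_y$ with $y$ within distance $R$ of the cube. Write $\partial_sH=|\Lambda_n|^{-1}\sum_x\sum_{y\in\Lambda_n(x)}\partial_su_y$. For every initial configuration $\sigma$, (\ref{loc}) gives
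\[
\E_\sigma W\le\frac1{|\Lambda_n|}\sum_x\int_0^1\max_\xi\partial_sF_x^\xi(s)\,ds+\frac{CN}n .
\]
The variance term in $\partial_s^2F_x^\xi$ is nonpositive, so $\partial_s^2F_x^\xi\le Cn^d$. Also $|F_x^\xi-F_x^+|\le Cn^{d-1}$, where $+$ is the all-plus boundary condition. For $s\ge\eta$ it follows that
\[
\max_\xi\partial_sF_x^\xi(s)\le\frac{F_x^+(s)-F_x^+(s-\eta)}\eta+Cn^d\Big(\eta+\frac1{n\eta}\Big).
\]
Take $\eta=n^{-1/2}$ and integrate, using $|\partial_sF_x^\xi|\le Cn^d$ near the endpoints. Pack the torus with disjoint cubes and average over translates of the packing. This shows that $|\Lambda_n|^{-1}\sum_xF_x^+(s)=F(s)+O(N/n)$ for $L\ge n^2$. Therefore
\[
\E_\sigma W\le\Delta F+CNn^{-1/2}.
\]
Apply this bound and the first part of Lemma \ref{conc} to the reverse process. The event $\Wd^R>2CNn^{-1/2}$ has exponentially small probability, and (\ref{up}) finishes the proof.
\end{proof}

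\section{The Gaussian random energy model from the dynamics}\label{B}

We first show that $G(z)=\E_Fe^{-zW}$ has no zeros in $|z|<c\tau$ when $L$ and $\tau$ exceed fixed constants. The argument adapts Ott's proof of the analyticity of the equilibrium pressure \cite{Ott} to a driven trajectory. Extend the protocol by constants outside $[0,\tau]$ and run the dynamics from time $-\infty$. The whole trajectory, including its equilibrium state at time $0$, is then a function of the marks.

\subsection{Uniform local relaxation}

A \emph{cell} is a site during a unit time interval $[k,k+1]$. Cells carry the sup-distance in $d+1$ dimensions. A cell is \emph{$\ell$-determined} if the marks in the space-time cube of radius $\ell$ around it fix its spin history, whatever the initial and boundary spins of that cube. Let $\rho_\ell(s)$ be the probability that this fails when the parameters are frozen at $s$.

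Off the transition line the Ising ferromagnet is weakly mixing \cite{ABF,Ott}. By the theorem of Martinelli and Olivieri \cite{MO}, the infinite-volume processes started from all plus and all minus then disagree at a given site at time $t$ with probability at most $C_se^{-c_st}$. Consider the two processes in a cube with extremal initial and boundary spins. Their probability of disagreement at the center is nonincreasing in time. After a time $c\ell$ it is exponentially close to its infinite-volume value. A disagreement within a cell lasts until the end of the cell with conditional probability at least $e^{-1}$. Thus $\rho_\ell(s)$ decays exponentially in $\ell$ for each $s$.

To obtain uniformity in $s$, suppose that a cell is not $10\ell$-determined. Then it is not $\ell$-determined. Neither is some cell at distance exactly $5\ell$, since the histories on that shell and the marks inside fix the interior. The two events are independent, so
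\[
\rho_{10\ell}\le C\ell^d\rho_\ell^2 .
\]
For a suitable $C'$, the numbers $a_\ell=C'\ell^{d+1}\rho_\ell$ satisfy $a_{10\ell}\le a_\ell^2$. The condition $a_\ell(s)<1/2$ is open in $s$. By compactness, $\sup_sa_{10^j}(s)\to0$ as $j\to\infty$.

Given $\epsilon>0$, we can therefore fix $\ell$ with $(2\ell)^{d+1}\sup_s\rho_\ell(s)\le\epsilon/2$. In the driven system, all marks in a cube of radius $\ell$ act as they do with frozen parameters, except with probability $O(\ell^{d+2}/\tau)$. Partition space-time into a grid of boxes with sides between $\ell$ and $2\ell$. Call a box \emph{bad} if one of its cells is not $\ell$-determined. For large $\tau$ each box is bad with probability at most $\epsilon$. This event depends only on the marks in the box and its neighbors, diagonal neighbors included.

\subsection{Cluster expansion}

For a set $V$ of boxes, let $V^+$ be $V$ together with its neighbors. Put $q=5^{d+1}$. Any $k$ boxes contain at least $k/q$ whose states are independent, so all $k$ are bad with probability at most $\epsilon^{k/q}$.

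Let $\mathcal C_v$ consist of the box $v$ and all boxes reached from it through bad boxes. For small $\epsilon$ its size has an exponential tail. The boxes of $\mathcal C_v^+\setminus\mathcal C_v$ are good. Hence the event $\mathcal C_v=V$ depends only on the marks in $V^{++}$, and on this event so does the work $X_v$ done in $v$.

We have $W=\sum_vX_v$, with finitely many nonzero terms and $|X_v|\le C/\tau$. So $f_v=e^{-zX_v}-1$ satisfies $|f_v|\le\epsilon$ for $|z|<c\tau$. Expand $G=\E\prod_v(1+f_v)$ over subsets $I$ of boxes, and split $\bigcup_{v\in I}\mathcal C_v^{++}$ into connected components. Disjoint components have independent marks. Thus $G$ is the partition function of a gas of disjoint, nonadjacent connected sets $\Gamma$ with weights
\[
\omega(\Gamma)=\sum_{\emptyset\ne I\subset\Gamma}\E\Big[\prod_{v\in I}f_v\,;\ \bigcup_{v\in I}\mathcal C_v^{++}=\Gamma\Big].
\]
On the displayed event, $V=\bigcup_{v\in I}\mathcal C_v$ has at least $|\Gamma|/q$ boxes, and those in $V\setminus I$ are bad. There are at most $3^{|\Gamma|}$ pairs $I\subset V\subset\Gamma$. Therefore
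\[
|\omega(\Gamma)|\le\big(3\epsilon^{1/q^2}\big)^{|\Gamma|}.
\]
At most $C^k$ connected sets of $k$ boxes contain a given box. For $\epsilon$ small in terms of $d$, the sum of $|\omega(\Gamma')|e^{|\Gamma'|}$ over sets $\Gamma'$ incompatible with $\Gamma$ is then at most $|\Gamma|$. This is the Koteck\'y--Preiss condition \cite{KP}. The sum over all $\Gamma'$ is also finite, because each contributing set contains a box that meets $[0,\tau]$. Hence $G(z)\ne0$.

\subsection{Proof of Theorem \ref{T2}}

The function $\Psi(z)=\log\E_Fe^{-z\Wd}$ is analytic in $|z|<c\tau$, where its real part is at most $CN\tau$. The Borel--Carath\'eodory and Cauchy inequalities give $|\Psi'''|\le CN/\tau^2$ on the disc of half that radius. Since $\Psi(0)=\Psi(1)=0$,
\begin{equation}\label{psi}
\Psi(z)=\tfrac12\Var(W)\,(z^2-z)+O(N/\tau^2),
\end{equation}
uniformly on bounded sets of complex $z$.

The exponential tail of $|\mathcal C_v|$ shows that covariances of local observables decay exponentially in space and time, uniformly in $L$ and $\tau$. At fixed separation they converge to those of the frozen infinite-volume dynamics. Indeed, with high probability the observables are determined by finitely many marks, which act identically in the two dynamics. Dominated convergence gives $\tau\Var(W)/(2N)\to\mathcal A<\infty$.

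Now $\E_F\Wd=-\Psi'(0)$, $\E_R\Wd^R=\Psi'(1)$ and $N\theta=-\Psi(1/2)$. Theorem \ref{T1}(a) shows that $\mathcal A>0$, and the first claims follow.

Put $\mathcal D=N\mathcal A/\tau$, which tends to infinity under the remaining hypotheses. For $x<1$, inequality (\ref{frac}) with $z=\sqrt x$ gives $\liminf B_M/\mathcal D\ge(1-\sqrt x)^2$. By (\ref{psi}) and the G\"artner--Ellis theorem, $\Wd/\mathcal D$ satisfies a large deviation principle with speed $\mathcal D$ and rate $(y-1)^2/4$. For each $\delta>0$, some run therefore has $\Wd\le(1-2\sqrt x+\delta)\mathcal D$ with probability tending to one. In that case
\[
-\log Z_M\le\big[(1-\sqrt x)^2+\delta+o(1)\big]\mathcal D .
\]
The complementary event contributes at most $o(\mathcal D)$ to $B_M$. The reason is that $-\log Z_M$ is at most the sample mean of $\Wd$, whose second moment is $O(\mathcal D^2)$. This proves (\ref{rem}) for $x<1$, and monotonicity in $M$ gives it for $x\ge1$.

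Finally, $\Wd^R$ has variance $\Psi''(1)=O(\mathcal D)$. For $x>1$, (\ref{up}) with $a=(1+x)\mathcal D/2$ shows that $Z_M\to1$ in probability. \qed

\section{Nucleation and the Jarzynski threshold}\label{C}

In this appendix and the next, $d=2$ and $J>J_c$. Let $\mu^h$ be the infinite-volume Gibbs state at $h\ne0$, and $m(h)$ its magnetization. Let $\mu^\pm$ be the pure phases at $h=0$, with magnetizations $\pm m^*=m(0^\pm)$. Inequalities between measures refer to stochastic order. Set $\lambda_c=w^2/(24m^*)$. We use the following two results.

\begin{itemize}
\item[(F1)] Under $\mu^+$, the probability that a nearest-neighbor path of minus spins joins a given site to distance $k$ is at most $Ce^{-ck}$ \cite{CCS}.
\item[(F2)] Run the infinite-volume dynamics at constant field $h>0$ for a time $e^{\lambda/h}$. If $0<\lambda<\lambda_c$ and the initial law is $\mu^-$, the magnetization tends to $-m^*$ as $h\downarrow0$. If $\lambda>\lambda_c$ and the initial state is all minus, the magnetization is $m(h)+O(e^{-b/h})$ for every $b$ (Theorem 1 of \cite{SS}).
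\end{itemize}
In \cite{SS} the field term is $-\frac h2\sum_x\sigma_x$ and energies are not divided by $T$. The constant there reads $w^2/(12Tm^*)$, which becomes $\lambda_c$ in our units.

\subsection{Estimates in the stable phase}

Take $n$ as in (\ref{n}). Let $E_n$ be the event that some set $V$, with $0\in V\subset\Lambda_n(0)$, has only plus spins on its outer boundary. This event is increasing. By (F1), $\mu^+(E_n^c)\le C\tau^{-\alpha}$ for some $\alpha\in(0,1/4]$.

Let $m_n^+(h)\ge m(h)$ be the magnetization at the center of $\Lambda_n$ with plus boundary. Whether a given $V$ is the largest set of the above kind depends only on the spins outside $V$. Conditioning on this largest set gives
\begin{equation}\label{circ}
\nu(\sigma_0)\ge m_n^+(h)-2\nu(E_n^c)
\end{equation}
for every law $\nu$ that is conditionally Gibbs in $\Lambda_n(0)$ at field $h$.

\begin{lemma}\label{stable}
Consider the dynamics in any region containing $\Lambda_n(x)$, with any initial and boundary spins. If $0<h\le C$ and the field has been at most $h$ during the last $\sqrt\tau$ units of time, then $\E\sigma_x\le m(h)+C\tau^{-\alpha}$. The statement with all signs reversed also holds.
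\end{lemma}

\begin{proof}
Compare with the dynamics in $\Lambda_n(x)$ at field $h$ with plus boundary. Its gap is at least $\tau^{-1/4}$, and its smallest equilibrium probability is at least $e^{-Cn^2}$. After a time $\sqrt\tau$ its central magnetization is therefore within $1/\tau$ of $m_n^+(h)$. Now apply (\ref{circ}) to $\nu=\mu^h\ge\mu^+$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}(a)}

At fixed $\tau$, the process on the torus converges locally to the infinite-volume process started from $\mu^{h_0}$. Let $\nu^h$ be the law of the latter when the field equals $h$, and $\bar m(h)$ its magnetization. Then
\[
d_F=\int_{h_0}^{h_1}[m(h)-\bar m(h)]\,dh .
\]
The field increases, so the integrand is nonnegative and $\nu^0\le\mu^-$. Write $h_\lambda=\lambda/\log\tau$.

\emph{Before the crossing.} In a time $\sqrt\tau$ the field changes by $O(\tau^{-1/2})$. Shifting the argument of the bounded function $m$ by this amount changes its integral by the same order. By Lemma \ref{stable}, the range $h<0$ thus contributes $O(\tau^{-\alpha})$. The lemma also gives $\bar m(h)\ge-m^*-o(1)$, uniformly for $h\ge0$.

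\emph{The metastable range.} Fix $\lambda<\lambda_c$. For $0\le h\le h_\lambda$, the process lies below the one started from $\mu^-$ at the crossing and run at constant field $h_\lambda$. The law of the latter increases with time, because $\mu^-$ is stationary at zero field. We may therefore evaluate it at time $\tau=e^{\lambda/h_\lambda}$. By (F2), $\bar m(h)\le-m^*+o(1)$ throughout this range.

\emph{After nucleation.} Fix $\lambda''>\lambda'>\lambda_c$ and put $t_0=\tau^{\lambda'/\lambda''}$. For $h\ge h_{\lambda''}+Ct_0/\tau$, the law $\nu^h$ dominates the law $\nu'$ reached from all minus after a time $t_0$ at field $h_{\lambda''}$. We have $\nu'\le\mu^{h_{\lambda''}}$. By (F2), a monotone coupling of these two laws disagrees at any given site with probability $O(\tau^{-4})$. Hence $\nu^h(E_n^c)\le C\tau^{-\alpha}$.

On the torus, (\ref{circ}) applied to $\nu_t\Pi_0$ gives
\[
\nu_t(\sigma_0)\ge m(h)-2\nu_t(E_n^c)-3\|\nu_t-\nu_t\Pi_0\|_1 .
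\]
Integrate over this range of fields, use (\ref{loc}) and translation invariance, and let $L\to\infty$. The range contributes $O(\tau^{-\alpha})$.

Together these estimates give
\[
2m^*\lambda-o(1)\le d_F\log\tau\le2m^*\lambda''+o(1).
\]
Let $\lambda$ and $\lambda''$ tend to $\lambda_c$, and note that $2m^*\lambda_c=w^2/12$. After a global spin flip the reverse process is a forward sweep from $-h_1$ to $-h_0$, so $\gamma_J$ has the same asymptotics. \qed

\subsection{Proof of Theorem \ref{T1}(c)}

Take $h(s)=-h_{2\lambda_c}\cos(2\pi ks)$ with $k=\lfloor\sqrt{\log\tau}\rfloor$. Its first two derivatives are bounded uniformly in $\tau$. The protocol is its own reverse and $\Delta F=0$, so $\gamma_J$ is the mean work per site. By monotonicity, the magnetization is at most $m^*+o(1)$ in absolute value.

Consider an ascending half-cycle other than the first. It is preceded by a time at least $\tau^{5/6}$ during which the field is below $-h_{3\lambda_c/2}$. Apply (F2) with the signs reversed. The starting state can be coupled below a sample of $\mu^-$, except with probability $O(\tau^{-4})$ at each site. Only the $O(\tau^2)$ nearest sites influence the origin within a time $\tau$, up to an exponentially small error, so these exceptions have effect $o(1)$. The first half-cycle starts below $\mu^-$ exactly.

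As in the metastable range above, the magnetization now stays below $-m^*+o(1)$ until the field reaches $h_{\lambda_c/2}$. The work per site in the half-cycle is therefore at least $(m^*\lambda_c-o(1))/\log\tau$. Descending half-cycles are symmetric, and there are $2k$ half-cycles in all. \qed

\section{The overlap of the forward and reverse sweeps}\label{D}

This appendix proves Theorem \ref{T3}(b). We need two further results.

\begin{itemize}
\item[(F3)] At zero field, the dynamics in an $\ell\times\ell$ square with all-minus boundary has total variation mixing time at most $\ell^{C\log\ell}$ \cite{LMST}.
\item[(F4)] In the subcritical random-cluster model with cluster weight $2$ on $\Lambda_k$, with wired boundary, the center is connected to the boundary with probability at most $e^{-ck}$ \cite{DRT}.
\end{itemize}
We write $\pi^h$ for the Gibbs measure on the torus. Both bounds use the fact that $W=-\int\sum_x\sigma_x\,dh$ is a decreasing function of the trajectory.

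\subsection{Upper bound on $\theta$}

Let $S$ be an $\ell\times\ell$ square with minus boundary and Gibbs measure $\pi_S^h$. The probabilities of $\pi_S^0$ are at least $e^{-C\ell^2}$. After a time $T$ equal to $C\ell^2$ mixing times, the zero-field transition kernel therefore satisfies
\begin{equation}\label{minor}
p_T(\sigma,\sigma')\ge\tfrac12\pi_S^0(\sigma')\qquad\text{for all }\sigma,\sigma'.
\end{equation}
By (F3), we can take $\ell=\lfloor\exp(c_1\sqrt{\log\tau})\rfloor$ and $T\le\sqrt\tau$.

For $L\ge\ell^2$, place $\lfloor L/(\ell+1)\rfloor^2$ nonadjacent copies of $S$ in the torus. Freeze the remaining $O(N/\ell)$ spins at $-1$, both in the initial state and during the sweep. By monotonicity this can only decrease $\E e^{-W/2}$. Since the frozen spins serve only for comparison, no probability is paid for holding them fixed. The squares are now independent, and
\begin{equation}\label{prod}
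\E_Fe^{-W/2}\ge e^{-CN/\ell}\big(\E e^{-W_S/2}\big)^{\lfloor L/(\ell+1)\rfloor^2}.
\end{equation}

Put $h'=(h_1-h_0)T/\tau$. Split the work in one square as $W_S=W_1+W_2+W_3$, according to the field intervals $[h_0,0]$, $[0,h']$ and $[h',h_1]$. Let $\Delta F_i$ be the corresponding free energy differences of the square. Each equals $-\ell^2\int m(h)\,dh+O(\ell)$, with the integral over its interval. Also $|W_2|,|\Delta F_2|\le h'\ell^2$.

Let $\varphi(\sigma')$ be the expectation of $e^{-W_3/2}$ given the state $\sigma'$ at field $h'$. It is positive and increasing. During the second interval the field is nonnegative. By monotonicity and (\ref{minor}), whatever the state at $h=0$, the conditional expectation of $\varphi$ is at least
\[
\tfrac12\pi_S^0(\varphi)\ge\tfrac12e^{-2h'\ell^2}\pi_S^{h'}(\varphi).
\]
Consequently
\[
\E e^{-W_S/2}\ge\tfrac12e^{-3h'\ell^2}\;\E e^{-W_1/2}\;\pi_S^{h'}(\varphi).
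\]

We apply Jensen's inequality to the first interval in the forward direction. For the third interval we apply it in the \emph{reverse} direction, using (\ref{crooks}) for the square. This gives
\[
\E e^{-W_1/2}\ge e^{-(\Delta F_1+D_1)/2},\qquad
\pi_S^{h'}(\varphi)\ge e^{-(\Delta F_3+D_3)/2}.
\]
Here $D_1$ is the mean work dissipated in going from $h_0$ up to $0$, and $D_3$ is the mean work dissipated in going from $h_1$ down to $h'$.

In both of these processes the field approaches zero without changing sign. Lemma \ref{stable} bounds the magnetization from below in the first and from above in the second, which are the directions required. It applies at all but $O(n\ell)$ sites, and at all but the first $\sqrt\tau$ units of time. Hence
\[
D_1+D_3\le C\ell^2(\tau^{-\alpha}+n/\ell).
\]
Insert these estimates into (\ref{prod}), and use $\Delta F=-N\int_{h_0}^{h_1}m(h)\,dh+O(L)$. We obtain
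\[
\theta\le C(\tau^{-\alpha}+n/\ell)\le\exp(-c\sqrt{\log\tau}).
\]

\subsection{Lower bound on $\theta$}

We show that under $Q$ the phase changes within a time $O(\theta\tau)$, while the density of interfaces stays of order $\theta$ up to logarithms. The speed limit (\ref{speed}) then forces $\theta^3\tau$ to be large. This balance resembles the coarsening bounds of Kohn and Otto \cite{KO}. We already know that $c/\tau\le\theta\le\varepsilon(\tau)$. Below, $o(1)$ refers to $L\to\infty$ followed by $\tau\to\infty$. The measure $Q$ is translation invariant.

\emph{Step 1: the marginals of $Q$.} Let $X_t$ be the work during $[t,\tau]$ minus the equilibrium free energy change over that interval. The forward law at time $t$ lies below $\pi^{h(t)}$, and $e^{-X_t}$ is increasing. The Jarzynski equality on $[t,\tau]$ therefore gives $\E_Fe^{-X_t}\le1$. Hence $-\E_QX_t\le D(Q\|P_F)$.

Let $P^t$ be the forward process on $[t,\tau]$ started from $\pi^{h(t)}$. On this interval $dP_R/dP^t=e^{-X_t}$, so by (\ref{sum})
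\begin{equation}\label{marg}
D(Q_t\|\pi^{h(t)})\le D(Q|_{[t,\tau]}\|P^t)\le D(Q\|P_R)-\E_QX_t\le2N\theta .
\end{equation}
Put $\eta=40\theta/m^*$, and let $t_\pm$ be the times at which $h=\pm\eta$. The equilibrium magnetization on $[\eta/2,\eta]$ is at least $m^*-o(1)$. Apply the entropy inequality at $t_+$ to $-\frac\eta2\sum_x\sigma_x$, and symmetrically at $t_-$. This gives
\begin{equation}\label{mag}
\pm Q_{t_\pm}(\sigma_0)\ge0.9\,m^*-o(1).
\end{equation}
For $t_-\le t\le t_+$, (\ref{marg}) also yields
\begin{equation}\label{ent0}
D(Q_t\|\pi^0)\le2N\theta+2N\eta\le CN\theta .
\end{equation}

\emph{Step 2: interfaces are sparse.} A \emph{contour} is a connected component of the set of dual edges that separate unequal spins. Let $r=\lceil C_1\log\tau\rceil$ with $C_1$ large. Call a site $y$ \emph{interfacial} if a contour of diameter at least $r/4$ meets $\Lambda_{5r}(y)$.

In the Edwards--Sokal coupling of $\pi^0$, contour edges are dual-open, and the dual model is subcritical. By (F4), comparison of boundary conditions and a union bound, the required dual path has probability at most $Ce^{-cr}$, given all edges outside $\Lambda_{6r}(y)$. Choose $cN/r^2$ sites for which these cubes are well separated, and let $Y$ count the interfacial ones. Then $\log\pi^0(e^Y)\le CNe^{-cr}\le N\theta$. The entropy inequality and (\ref{ent0}) give
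\begin{equation}\label{sparse}
Q_t(y\text{ is interfacial})\le Cr^2\theta=o(1),\qquad t_-\le t\le t_+ .
\end{equation}

\emph{Step 3: an observable that changes only at interfaces.} Let $E_x^\pm$ be the event that some set $V$, with $\Lambda_r(x)\subset V\subset\Lambda_{2r}(x)$, has only $\pm$ spins on its outer boundary. Put $A=\sum_x\mathbf 1_{E_x^+}$.

Suppose that $y$ is not interfacial. The sites of $\Lambda_{5r}(y)$ enclosed by none of the contours meeting that cube have a common sign. Every cluster of the other sign, even with diagonal steps allowed, lies inside one contour and has diameter below $r/4$. For $x\in\Lambda_{2r+1}(y)$, exactly one of $E_x^\pm$ then holds, namely the one of the common sign. Flipping spin $y$ does not change this, because the clusters it merges have total diameter below $r/2+2$. Thus
\begin{equation}\label{grad}
|\nabla_yA|\le Cr^2\,\mathbf 1_{\{y\text{ is interfacial}\}} .
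\end{equation}

\emph{Step 4: this observable must change.} Under $\pi^0$, a family of $cN/r^2$ separated cubes of radius $2r$ is conditionally independent given the other spins. Relative entropy with respect to a product measure is superadditive. By (\ref{ent0}) and Pinsker's inequality, the marginal of $Q_{t_\pm}$ on $\Lambda_{2r+1}(x)$ is therefore within $Cr\sqrt\theta=o(1)$ of a law $\nu$ that is conditionally Gibbs in $\Lambda_{2r}(x)$ at zero field.

Condition on the largest $V$, as in (\ref{circ}). This gives
\[
\nu(\sigma_x\mathbf 1_{E_x^+})\le(m^*+o(1))\,\nu(E_x^+),\qquad\nu(\sigma_x\mathbf 1_{E_x^-})\le0 .
\]
By (\ref{sparse}), exactly one of the two events holds with probability $1-o(1)$. So (\ref{mag}) implies $Q_{t_+}(E_x^+)\ge0.9-o(1)$. Symmetrically, $Q_{t_-}(E_x^+)\le0.1+o(1)$. Hence $\E_Q\Delta A\ge N/2$ over $[t_-,t_+]$.

Finally, use (\ref{speed}) with $\lambda=4\theta$, which is allowed because $r^2\theta\to0$. By (\ref{sparse}), (\ref{grad}) and $t_+-t_-\le C\theta\tau$,
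\[
2\theta\le\theta+C\,\theta^2\cdot\theta\tau\cdot r^4\cdot r^2\theta .
\]
Thus $\theta^3\ge c/(\tau r^6)$, which is the stated lower bound. \qed

\end{document}
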